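\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\Re}{\mathop{\mathrm{Re}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DA}{\mathbb{A}}
\newcommand{\GL}{\mathrm{GL}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{Polar Decompositions \\ without the Double Adjoint Condition}
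\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the scalar product defined by a nonsingular $n\times n$ matrix $N$, a matrix $F$ can be an isometry times a selfadjoint matrix only if $(F^{[N]})^{[N]}=F$, where $F^{[N]}$ is the adjoint. The signed polar decomposition of Sui and Gondolo needs the same condition. Unless $N$ is orthosymmetric, it holds only on a set of measure zero. We remove it by taking the second factor to be a Gram matrix $S=X^{[N]}X$ with $X$ nonsingular, which in a Euclidean space means that $S$ is positive definite. For every nonsingular complex bilinear form, we show that almost every matrix is an isometry times a Gram matrix, in finitely many ways, and that every nonsingular matrix is an isometry times two Gram matrices. If the cosquare $N^{-T}N$ is nonderogatory, almost every matrix has exactly $2^n\lfloor n/2\rfloor!$ decompositions. If the cosquare has distinct eigenvalues, a decomposition exists whenever the principal minors of $F$ in an eigenbasis are nonzero, and for almost every $F$ exactly one decomposition maximizes $\Re\tr S$. For generic $N$ and $n\ge6$, the factors cannot be expressed through radicals and roots of polynomials of degree less than $\lfloor n/2\rfloor!$. For real bilinear and sesquilinear forms, decompositions exist on a nonempty open set, but not always on a dense one. For all three kinds of forms, a signed polar decomposition extends to all nearby matrices, with a Gram factor and the same sign matrix, if and only if the cosquare is diagonalizable.
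\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\KK$ be $\RR$ or $\CC$. A nonsingular matrix $N\in\KK^{n\times n}$ defines a scalar product $[x,y]_N=x^\#Ny$ on $\KK^n$, where
\begin{align}
A^\#=\begin{cases}
A^T & \text{for real or complex bilinear forms},\\
\bar A^T & \text{for sesquilinear forms}.
\end{cases}
\end{align}
No symmetry of $N$ is assumed. The $N$-adjoint of $A\in\KK^{n\times n}$ is
\begin{align}
A^{[N]}=N^{-1}A^\#N .
\end{align}
We call $A$ $N$-selfadjoint if $A^{[N]}=A$, $N$-unitary (or an isometry) if $A^{[N]}A=I$, and doubly adjoint if
\begin{align}
\label{eq:double}
(A^{[N]})^{[N]}=A .
\end{align}
The scalar product is orthosymmetric if all matrices are doubly adjoint. For bilinear forms this means $N^T=\pm N$. The matrices $X^\#NX$ with $X$ nonsingular are said to be congruent to $N$.

In a Euclidean space, every nonsingular matrix has a polar decomposition
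\begin{align}
\label{eq:FWS}
F=WS
\end{align}
with $W$ unitary and $S$ positive definite. The condition on $S$ can be put in two equivalent ways: $S$ is selfadjoint with positive eigenvalues, or $S=X^\ast X$ for a nonsingular $X$.

The extensions of (\ref{eq:FWS}) to other scalar products that are known to us start from the first description. For the complex bilinear form $N=I$, every nonsingular matrix is a complex orthogonal matrix times a symmetric one~\cite[Chapter XI]{Gantmacher}, and singular matrices are treated in~\cite{Kaplansky}. Indefinite Hermitian forms are treated in~\cite{Bolshakov}, orthosymmetric pairs of forms in~\cite{HMT}, and general complex bilinear forms in~\cite{Granario}. For arbitrary $N$, a nonsingular $F$ has a decomposition with $W$ $N$-unitary and $S$ $N$-selfadjoint with spectrum in the open right half-plane if and only if $F$ is doubly adjoint and $F^{[N]}F$ has no negative eigenvalue~\cite{HMMT,MMT}. Sui and Gondolo~\cite{SG} removed the second condition by means of a generalized matrix sign function $\sigma$. They showed that every nonsingular doubly adjoint $F$ has a decomposition (\ref{eq:FWS}) with
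\begin{align}
\label{eq:SG}
\Sigma=\sigma(F^{[N]}F),\qquad S=(\Sigma F^{[N]}F)^{1/2},\qquad W^\#NW=N\Sigma^{-1}.
\end{align}
Here $W$ is doubly adjoint, and $S$ is $N$-selfadjoint, commutes with $\Sigma$, and has its spectrum in the open right half-plane. We refer to this as the signed polar decomposition.

In all these results both factors are doubly adjoint, so $F$ must be doubly adjoint too. This is a severe restriction. The doubly adjoint matrices form a proper subspace of $\KK^{n\times n}$ unless $N$ is orthosymmetric, and for generic $N$ this subspace has dimension $n$.

In this paper we start from the second description of positivity, and look for decompositions
\begin{align}
\label{eq:new}
F=WS,\qquad W^{[N]}W=I,\qquad S=X^{[N]}X .
\end{align}
The factor $W$ is still an isometry, but $S$ need not be selfadjoint if $N$ is not orthosymmetric. We prove that for every nonsingular complex bilinear form, almost every matrix has a decomposition (\ref{eq:new}), and only finitely many. Their number is $2^n\lfloor n/2\rfloor!$ whenever $N^{-T}N$ is nonderogatory. When $N^{-T}N$ has distinct eigenvalues, we also obtain an explicit sufficient condition for existence and a rule that selects one decomposition almost everywhere. For real bilinear and sesquilinear forms our existence results are local, and examples show that existence almost everywhere can fail.

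The problem turns out to be a structured inverse eigenvalue problem, and the closest earlier results come from that subject. Friedland~\cite{Friedland} proved that if all principal minors of $A\in\CC^{n\times n}$ are nonzero, then any characteristic polynomial is attained by $DA$ for $n!$ diagonal matrices $D$, counted with multiplicity. Our counting theorem is modeled on his. Rosenthal and Wang~\cite{RW} let the multiplier range over an affine variety, and we follow them in deducing generic solvability from a single Jacobian. These theorems do not apply to (\ref{eq:new}), where the unknown isometry enters the relevant matrix twice and the whole Jordan form is prescribed. That the count should survive the appearance of Jordan blocks was suggested by the description of closures of regular centralizers in~\cite{Balibanu}.

Section~\ref{sec:def} contains definitions and known facts. In Section~\ref{sec:exist} we prove existence, for square matrices, for rectangular matrices and for automorphisms of semisimple groups. In Section~\ref{sec:count} we count the decompositions. In Section~\ref{sec:principal} we discuss uniqueness and the possibility of a closed formula. In Section~\ref{sec:near} we determine when the signed polar decomposition extends to nearby matrices. Section~\ref{sec:exmp} has comments and examples.

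\section{Some definitions and known facts}
\label{sec:def}

\begin{defn}($N$-Gram matrix, Gram polar decomposition)
A matrix $S\in\KK^{n\times n}$ is $N$-Gram if $S=X^{[N]}X$ for a nonsingular $X\in\KK^{n\times n}$, or equivalently if $NS$ is congruent to $N$. A Gram polar decomposition of $F$ is a pair $(W,S)$ such that $F=WS$, $W$ is $N$-unitary and $S$ is $N$-Gram.
\end{defn}

An $N$-selfadjoint $S$ with spectrum in the open right half-plane is $N$-Gram, because $X=S^{1/2}$ is a real polynomial in $S$ and so is $N$-selfadjoint. For complex bilinear forms, complex polynomials may be used, and every nonsingular $N$-selfadjoint matrix is $N$-Gram. Conversely, if $N$ is orthosymmetric, every $N$-Gram matrix is $N$-selfadjoint. Thus for complex symmetric and skew-symmetric forms the definition gives the usual polar decompositions of nonsingular matrices.

We write $\GG_N$ for the group of $N$-unitary matrices and $\PP_N$ for the set of $N$-Gram matrices. The set $\PP_N$ is the orbit of $I$ under the algebraic action $S\mapsto X^{[N]}SX$ of $\GL_n(\KK)$, and the stabilizer of $I$ is $\GG_N$. Hence $\PP_N$ is a submanifold, and
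\begin{align}
\label{eq:dim}
\dim\GG_N+\dim\PP_N=\dim\GL_n(\KK).
\end{align}
So $\PP_N$ has the least dimension that a manifold of second factors can have if an open set of matrices is to be decomposed. For complex bilinear forms, $\PP_N$ is an irreducible variety and is invariant under multiplication by nonzero scalars.

\begin{defn}(cosquare)
The cosquare of a nonsingular matrix $B$ is $C_B=B^{-\#}B$. We write $C$ for $C_N$.
\end{defn}

Direct computation gives
\begin{align}
\label{eq:cos}
(A^{[N]})^{[N]}=C^{-1}AC,\qquad C^{[N]}=C^{-1},\qquad C_{NA}=C\,(A^{[N]})^{-1}A,
\end{align}
the last for nonsingular $A$. The doubly adjoint matrices therefore form the algebra $\DA_N$ of matrices that commute with $C$. It contains $\GG_N$, and
\begin{align}
\DA_N=\LL_N\oplus\JJ_N,\quad
\LL_N=\{Z: Z^{[N]}=-Z\},\quad \JJ_N=\{Z: Z^{[N]}=Z\}.
\end{align}
The space $\LL_N$ is the tangent space of $\GG_N$ at $I$. Replacing $N$ by $Q^\#NQ$ transforms the adjoint, the cosquare and all these sets by the similarity $A\mapsto Q^{-1}AQ$. We may thus replace $N$ by a congruent matrix whenever convenient.

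For complex bilinear forms we use three known facts. The first two are in~\cite{HS}. The third is the dimension count of~\cite{DD}, summed over the canonical blocks. We write $J_k(\mu)$ for a Jordan block.

\begin{enumerate}
\item[(F1)] Two nonsingular matrices are congruent if and only if their cosquares are similar.
\item[(F2)] A nonsingular matrix is congruent to a direct sum of real matrices $\Gamma_k$, with cosquare similar to $J_k((-1)^{k+1})$, and matrices $\left(\begin{smallmatrix}0&I_k\\J_k(\mu)&0\end{smallmatrix}\right)$, with cosquare $J_k(\mu)\oplus J_k(\mu)^{-T}$. Here $\mu\ne0,(-1)^{k+1}$, and $\mu$ may be replaced by $\mu^{-1}$.
\item[(F3)] If $C_B$ has $o_\pm$ Jordan blocks of odd size with eigenvalue $\pm1$, then
\begin{align}
\label{eq:DD}
2\dim\LL_B=\dim\DA_B-o_++o_- .
\end{align}
\end{enumerate}

\section{Right and left decompositions of almost all matrices}
\label{sec:exist}

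If $F=WS$ with $W\in\GG_N$ and $S=X^{[N]}X$, then $F=S'W$, where
\begin{align}
\label{eq:left}
S'=WSW^{-1}=(XW^{-1})^{[N]}(XW^{-1})
\end{align}
is again $N$-Gram. Right and left decompositions thus correspond one to one, with the same $W$, and we state our results for the right ones.

Regard $\KK^{n\times n}$ as a real vector space with the nondegenerate symmetric form $\langle A,B\rangle=\Re\tr(AB)$. The map $A\mapsto A^{[N]}$ preserves this form. For any isometry $\alpha$ of such a form, $\range(1+\alpha)=\ker(1+\alpha)^\perp$. Hence
\begin{align}
\label{eq:perp}
\{Y+Y^{[N]}:Y\in\KK^{n\times n}\}=\LL_N^\perp .
\end{align}

\begin{pro}
\label{pro:jac}
Let $W\in\GG_N$, let $X$ be nonsingular, and put $T=X^{[N]}$ and $S=TX$. The product map $\GG_N\times\PP_N\to\GL_n(\KK)$ has an invertible derivative at $(W,S)$ if and only if
\begin{align}
\label{eq:trans}
T^{-1}\LL_NT\cap\LL_N^\perp=\{0\}.
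\end{align}
\end{pro}

\begin{proof}
Replace $W$ by $We^{\epsilon Z}$ with $Z\in\LL_N$, and $X$ by $(I+\epsilon Y)X$. The derivative of $WX^{[N]}X$ at $\epsilon=0$ is
\begin{align}
WT\,\big(T^{-1}ZT+Y+Y^{[N]}\big)\,X .
\end{align}
By (\ref{eq:perp}), the derivative of the product map is onto if and only if $T^{-1}\LL_NT+\LL_N^\perp=\KK^{n\times n}$. The two summands have complementary dimensions, so this is equivalent to (\ref{eq:trans}). By (\ref{eq:dim}), the derivative is onto if and only if it is invertible.
\end{proof}

Condition (\ref{eq:trans}) can fail at $X=I$, and Section~\ref{sec:near} shows that matrices close to $I$ may have no decomposition. We therefore verify it at another point.

\begin{thm}
\label{thm:exist}
Let $N\in\KK^{n\times n}$ be nonsingular.
\begin{enumerate}
\item[(a)] For real bilinear, complex bilinear and sesquilinear forms, the set of matrices that have a Gram polar decomposition has nonempty interior.
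\item[(b)] For complex bilinear forms, there is an integer $d(N)\ge1$ such that every $F\in\CC^{n\times n}$ outside a proper algebraic subset has exactly $d(N)$ Gram polar decompositions, and the derivative of the product map is invertible at each of them.
\end{enumerate}
\end{thm}

\begin{proof}
For a complex bilinear form, we first arrange that $\LL_N$ is closed under entrywise complex conjugation. By (F2) we may assume
\begin{align}
N=N_0\oplus\bigoplus_j\begin{pmatrix}0&I\\ \mu_jI+E_j&0\end{pmatrix},
\end{align}
where $N_0$ is real and its cosquare has no eigenvalues other than $\pm1$, each $E_j$ is real and nilpotent, and the numbers $\mu_j,\mu_j^{-1}$ are all distinct and different from $\pm1$. A matrix $Z\in\LL_N$ commutes with $C$, so it has the form $Z_0\oplus\bigoplus_j(Z_j\oplus Z_j')$. The equation $Z^TN+NZ=0$ becomes
\begin{align}
Z_0^TN_0+N_0Z_0=0,\qquad Z_j'=-Z_j^T,\qquad Z_jE_j=E_jZ_j .
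\end{align}
These equations have real coefficients, as required.

Now, for any of the three kinds of forms, choose $X$ so that $T=X^{[N]}=N^{-1}$. For $Z\in\LL_N$ we have $T^{-1}ZT=NZN^{-1}=-Z^\#$. Put $Z'=\bar Z$ for complex bilinear forms and $Z'=Z$ otherwise. Then $Z'\in\LL_N$ and
\begin{align}
\langle Z^\#,Z'\rangle=\sum_{i,j}|z_{ij}|^2 .
\end{align}
Hence $Z^\#\in\LL_N^\perp$ only if $Z=0$, which is (\ref{eq:trans}). The inverse function theorem gives (a).

For complex bilinear forms, the product map is a morphism between smooth varieties of pure dimension $n^2$, and by (a) its image is Zariski dense. Such a morphism is a finite unramified covering over some nonempty Zariski open subset of the irreducible variety $\GL_n(\CC)$. This gives (b).
\end{proof}

With one more Gram factor there are no exceptional matrices. We state this for rectangular matrices. As in~\cite{SG}, $W\in\CC^{m\times n}$ has $(M,N)$-orthonormal columns if $W^TMW=N$.

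\begin{thm}
\label{thm:rect}
Let nonsingular matrices $M\in\CC^{m\times m}$ and $N\in\CC^{n\times n}$ define complex bilinear forms. A matrix $F\in\CC^{m\times n}$ can be written as
\begin{align}
F=WS_1S_2,
\end{align}
where $W$ has $(M,N)$-orthonormal columns and $S_1,S_2$ are $N$-Gram, if and only if $F^TMF$ is congruent to $N$. One can take $S_2=I$ for a dense subset of these $F$. In particular, when $M=N$, every nonsingular matrix is an isometry times two $N$-Gram matrices.
\end{thm}

\begin{proof}
IF: Write $F^TMF=A^TNA$ with $A$ nonsingular. Then $W_0=FA^{-1}$ has $(M,N)$-orthonormal columns. By Theorem~\ref{thm:exist} there is a nonempty Zariski open set $\Omega\subseteq\GG_N\PP_N$. The sets $\Omega$ and $A\Omega^{-1}$ intersect, so $A=W_1R_1W_2R_2$ with $W_i\in\GG_N$ and $R_i\in\PP_N$. Then
\begin{align}
F=(W_0W_1W_2)(W_2^{-1}R_1W_2)R_2,
\end{align}
and the middle factor is $N$-Gram by (\ref{eq:left}). Moreover, $F=W_0A$ is a limit of matrices $W_0A'$ with $A'\in\Omega$, and these need only one Gram factor.

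ONLY IF: We have $F^TMF=(S_1S_2)^TN(S_1S_2)$.
\end{proof}

The map $\theta(X)=(X^{[N]})^{-1}$ is an automorphism of $\GL_n$, and condition (\ref{eq:double}) says that $\theta^2(A)=A$. For involutions of reductive groups, the set of elements $\theta(g)^{-1}g$ is the usual model of the symmetric space~\cite{Richardson}. We end this section by showing that Theorem~\ref{thm:exist} has an analogue for every automorphism of a semisimple group.

\begin{thm}
Let $\theta$ be an algebraic automorphism of a connected semisimple complex algebraic group $G$. Let $K$ be its fixed subgroup and $P=\{\theta(g)^{-1}g:g\in G\}$. Then every element of some nonempty Zariski open subset of $G$ is a product $ks$ with $k\in K$ and $s\in P$, in finitely many ways.
\end{thm}

\begin{proof}
Let $\mathfrak g$ and $\mathfrak k$ be the Lie algebras of $G$ and $K$. We have $\dim K+\dim P=\dim G$, and $(1-\theta)\mathfrak g=\mathfrak k^\perp$ with respect to the Killing form. By the computation in Proposition~\ref{pro:jac}, with $T=\theta(g)^{-1}$, it suffices to find $w\in G$ such that $\Ad(w)\mathfrak k\cap\mathfrak k^\perp=\{0\}$.

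The Jordan decomposition of $\theta$ on $\mathfrak g$ has the form $\theta_s\exp(\ad e)$, where $e$ is a nilpotent element of the reductive subalgebra $\mathfrak m$ fixed by $\theta_s$. The Killing form is nondegenerate on $\mathfrak m$, and $\mathfrak k$ is the centralizer $\mathfrak m^e$ of $e$ in $\mathfrak m$. Thus $\mathfrak k^\perp\cap\mathfrak m=[e,\mathfrak m]$. If $e=0$, take $w=1$. Otherwise the Jacobson--Morozov theorem~\cite{CM} gives an $\mathfrak{sl}_2$-triple $e,h,f$ in $\mathfrak m$. The element $w=\exp(e)\exp(-f)\exp(e)$ preserves $\mathfrak m$ and sends $e$ to $-f$, so $\Ad(w)\mathfrak k=\mathfrak m^f$. The standard decomposition $\mathfrak m=\mathfrak m^f\oplus[e,\mathfrak m]$ of an $\mathfrak{sl}_2$-module completes the proof.
\end{proof}

\section{Number of decompositions}
\label{sec:count}

In this section and the next, the form is complex bilinear and $\nu=\lfloor n/2\rfloor$. We assume that $C$ is nonderogatory, i.e., that it has one Jordan block for each eigenvalue. Then $\DA_N$ consists of the polynomials in $C$. If $\chi$ is the characteristic polynomial of $C$ and $\chi=pq$, then
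\begin{align}
\label{eq:pq}
\ker p(C)=\range q(C),\qquad \dim\ker p(C)=\deg p .
\end{align}

\begin{defn}($N$-transversal)
A matrix $F\in\CC^{n\times n}$ is $N$-transversal if
\begin{align}
\rank\big(q(C)\,F\,q(C)\big)=\rank q(C)
\end{align}
for every monic divisor $q$ of $\chi$. Equivalently, $F$ is nonsingular and $F\range q(C)\cap\ker q(C)=\{0\}$ for every such $q$.
\end{defn}

These are finitely many conditions, and each holds on a nonempty Zariski open set. When $C$ has distinct eigenvalues, they say that all principal minors of $F$ in an eigenbasis of $C$ are nonzero.

For a nonsingular $B$, let $c_k(B)$ be the $k$th elementary symmetric function of the eigenvalues of $C_B$. The matrix $C_B$ has determinant $1$ and is similar to its inverse, so $c_{n-k}(B)=c_k(B)$. Its characteristic polynomial is therefore determined by
\begin{align}
c(B)=(c_1(B),\dots,c_\nu(B))\in\CC^\nu .
\end{align}
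With $V=W^{-1}$, the Gram polar decompositions of $F$ correspond to the matrices $V\in\GG_N$ for which $NVF$ is congruent to $N$. They are among the solutions of
\begin{align}
\label{eq:system}
c(NVF)=c(N),\qquad V\in\GG_N .
\end{align}
By (\ref{eq:cos}), and because $V$ commutes with $C$,
\begin{align}
\label{eq:VHVF}
C_{NVF}=VHVF,\qquad H=C\,(F^{[N]})^{-1}.
\end{align}

Let $\mathcal B$ be the set of pairs $(N,F)$ such that $N$ is nonsingular, $C_N$ is nonderogatory and $F$ is $N$-transversal. We show that no solution escapes to infinity as $(N,F)$ moves in $\mathcal B$.

\begin{pro}
\label{pro:proper}
Let $(N_j,F_j)\to(N,F)$ in $\mathcal B$, and let $V_j\in\GG_{N_j}$. If the sequence $c(N_jV_jF_j)$ is bounded, then so is the sequence $V_j$.
\end{pro}

\begin{proof}
We first check that $H$ is $N$-transversal. The adjoint of $q(C)Fq(C)$ is $q(C^{-1})F^{[N]}q(C^{-1})$, and taking reciprocal polynomials permutes the divisors of $\chi$. So $F^{[N]}$ is $N$-transversal. By (\ref{eq:pq}), the condition on a nonsingular matrix at $q$ is the condition on its inverse at $\chi/q$. Finally, multiplication by $C$ does not change the ranks.

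Suppose, after passing to a subsequence, that $\|V_j\|\to\infty$. Take singular value decompositions $V_j=P_jD_jQ_j$, with singular values $s_1\ge\dots\ge s_n$ that depend on $j$. Their product is $|\det V_j|=1$. Passing to a further subsequence, we may assume that the unitary matrices $P_j,Q_j$ converge and that $s_k/s_{k+1}\to\infty$ for a fixed $k$ with $1\le k<n$. The sequence $l\mapsto\log(s_1\cdots s_l)$ is concave and vanishes at $l=n$, so
\begin{align}
\rho_j:=s_1\cdots s_k\ge s_1^{(n-k)/(n-1)}\to\infty .
\end{align}

Write $A^{(k)}$ for the compound matrix of $k\times k$ minors of $A$. Let $P$ consist of the first $k$ columns of $\lim P_j$, and $Q$ of the first $k$ rows of $\lim Q_j$. Then
\begin{align}
\rho_j^{-1}V_j^{(k)}\to\xi\eta^T,\qquad \xi=P^{(k)}\ne0,\qquad \eta^T=Q^{(k)}\ne0 .
\end{align}
Since $V_j$ commutes with $C_{N_j}$, the rank one matrix $\xi\eta^T$ commutes with $(zI-C)^{(k)}$ for all $z$. Hence $\xi$ and $\eta^T$ are right and left eigenvectors of $(zI-C)^{(k)}$ with the same eigenvalue $p(z)$. Taking $z$ outside the spectrum of $C$, we see that $\range P$ and $\ker Q$ are $C$-invariant, and that $p$ is the characteristic polynomial of $C$ both on $\range P$ and on $\CC^n/\ker Q$. Put $q=\chi/p$. The Cayley--Hamilton theorem and (\ref{eq:pq}) give
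\begin{align}
\range P=\ker p(C)=\range q(C),\qquad \ker Q=\range p(C)=\ker q(C).
\end{align}
As $F$ and $H$ are $N$-transversal, $QFP$ and $QHP$ are nonsingular. The trace of $A^{(k)}$ is the $k$th elementary symmetric function of the eigenvalues of $A$, so (\ref{eq:VHVF}) gives
\begin{align}
\rho_j^{-2}\,c_k(N_jV_jF_j)\to{}&\tr\big(\xi\eta^TH^{(k)}\xi\eta^TF^{(k)}\big)\nonumber\\
&=\det(QHP)\det(QFP)\ne0 .
\end{align}
Thus $c_k=c_{n-k}$ is unbounded along the sequence, a contradiction.
\end{proof}

The count can be made by hand in one case. If $C$ has distinct eigenvalues, then by (F2) they are $\lambda_1^{\pm1},\dots,\lambda_\nu^{\pm1}$ and, for odd $n$, the number $1$. With $\Lambda=\diag(\lambda_1,\dots,\lambda_\nu)$, we may assume
\begin{align}
\label{eq:model}
N=\begin{pmatrix}0&I\\ \Lambda&0\end{pmatrix}\oplus(1),\qquad C=\Lambda\oplus\Lambda^{-1}\oplus(1).
\end{align}
Here and below the last summand is omitted for even $n$. The isometries commute with $C$, so they are the matrices
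\begin{align}
\label{eq:V}
V=\diag(t_1,\dots,t_\nu,t_1^{-1},\dots,t_\nu^{-1})\oplus(\pm1).
\end{align}
The matrix $F=I$ is $N$-transversal, and $C_{NV}=CV^2$. So for $F=I$ the solutions of (\ref{eq:system}) are given by
\begin{align}
\label{eq:start}
x_i:=\lambda_it_i^2=\lambda_{\pi(i)}^{\pm1},\qquad i=1,\dots,\nu,
\end{align}
where $\pi$ is a permutation. There are $\nu!\,2^\nu\,2^\nu\,2^{n-2\nu}=2^n\nu!$ of them. Each is simple. Indeed, $c(NV)$ is an invertible affine function of the elementary symmetric functions of the numbers $y_i=x_i+x_i^{-1}$, and at a solution the $y_i$ are distinct and $dy_i/dt_i\ne0$.

\begin{thm}
\label{thm:count}
Let $N$ define a complex bilinear form with nonderogatory cosquare.
\begin{enumerate}
\item[(a)] If $F$ is $N$-transversal, then for every $\gamma\in\CC^\nu$ the equation $c(NVF)=\gamma$ has exactly $2^n\nu!$ solutions $V\in\GG_N$, counted with multiplicity.
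\item[(b)] If the cosquare has distinct eigenvalues, every $N$-transversal matrix has a Gram polar decomposition. It has exactly $2^n\nu!$ of them, counted with their multiplicities as solutions of (\ref{eq:system}).
\item[(c)] Whether or not the eigenvalues are distinct, $d(N)=2^n\nu!$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The pairs $(N,F)$ with $N$ nonsingular and $C_N$ nonderogatory form a Zariski open set. Over this set, consider the triples $(N,F,q)$ with $q$ a monic divisor of $\chi$. Their projection to $(N,F)$ is a finite morphism, and the condition $\rank q(C)Fq(C)<n-\deg q$ is closed. Hence $\mathcal B$ is Zariski open in a vector space, and so it is connected.

The algebras $\DA_N$ form a holomorphic vector bundle over $\mathcal B$ with basis $I,C,\dots,C^{n-1}$, and the adjoint is a holomorphic involution of this bundle. Its eigenspaces $\LL_N$ and $\JJ_N$ thus form subbundles. By (\ref{eq:V}) and connectedness,
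\begin{align}
\label{eq:nu}
\dim\LL_N=\nu .
\end{align}
The map $V\mapsto V^{[N]}V$ from $\DA_N$ to $\JJ_N$ has the surjective derivative $VZ\mapsto Z+Z^{[N]}$ at each $V\in\GG_N$. It follows that
\begin{align}
\mathcal E=\{(N,F,V):(N,F)\in\mathcal B,\ V\in\GG_N\}
\end{align}
is a complex manifold, and that its projection to $\mathcal B$ is a submersion with $\nu$-dimensional fibers.

Consider the holomorphic map $\mathcal E\to\mathcal B\times\CC^\nu$ that sends $(N,F,V)$ to $(N,F,c(NVF))$. It is proper by Proposition~\ref{pro:proper}. Its fibers are compact affine varieties, hence finite. For a proper holomorphic map with finite fibers between manifolds of equal dimension, the number of preimages counted with multiplicity is locally constant. The target is connected, and by (\ref{eq:start}) the number is $2^n\nu!$.

(b) A matrix with the same $n$ distinct eigenvalues as $C$ is similar to $C$. By (F1), every solution of (\ref{eq:system}) gives a Gram polar decomposition.

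(c) By (a), it suffices to show that for $F$ outside a proper algebraic subset, every solution of (\ref{eq:system}) gives a decomposition and is simple. We first note that $\chi(1)=0$ if and only if $n$ is odd. Indeed, by (F2) the multiplicity of the eigenvalue $1$ has the parity of $n$, and Jordan blocks of even size with eigenvalue $1$ come in pairs, so they do not occur in the nonderogatory matrix $C$.

By (F1), the set $\{B:c(B)=c(N)\}$ is a finite union of congruence classes. Let $B$ belong to a class other than that of $N$, and let $C_B$ have $b_\lambda$ Jordan blocks with eigenvalue $\lambda$. Then some $b_\lambda\ge2$, and the usual formula for the dimension of a commutant gives $\dim\DA_B\ge n+\sum_\lambda b_\lambda(b_\lambda-1)$. For even $n$ we have $o_+=0$, and (\ref{eq:DD}) gives $2\dim\LL_B>n$. For odd $n$ we use $o_+\le b_1$ and obtain
\begin{align}
2\dim\LL_B\ge n-1+(b_1-1)^2+\sum_{\lambda\ne1}b_\lambda(b_\lambda-1)>n-1 .
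\end{align}
In both cases $\dim\LL_B>\nu$, so the class of $B$ has dimension less than $n^2-\nu$. By (\ref{eq:nu}), the matrices $F=V^{-1}N^{-1}B$ with $V\in\GG_N$ and $B$ in one of these classes lie in a proper algebraic subset. For all other nonsingular $F$, every solution of (\ref{eq:system}) gives a decomposition.

Next we show that the derivative of $c$ has rank $\nu$ at $N$. By Newton's identities we may replace $c_k(B)$ by $\tr C_B^k$. For $B=N(I+\epsilon Y)$, (\ref{eq:cos}) gives
\begin{align}
\frac{d}{d\epsilon}\tr C_B^k\Big|_{\epsilon=0}
=k\tr\big(C^k(Y-Y^{[N]})\big)=k\tr\big((C^k-C^{-k})Y\big).
\end{align}
Suppose that $\sum_{k=1}^\nu a_k(C^k-C^{-k})=0$. Then $\chi$ divides $z^\nu\sum_ka_k(z^k-z^{-k})$, a polynomial of degree at most $2\nu$ that vanishes at $1$. For odd $n$ we have $\deg\chi>2\nu$, and for even $n$ we have $\deg\chi=2\nu$ and $\chi(1)\ne0$. So all $a_k$ vanish, and the rank is $\nu$.

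Since $c$ is invariant under congruence, its derivative has rank $\nu$ along the whole class $N\PP_N$. This class has dimension $n^2-\nu$, so its tangent space is the kernel of that derivative. For $F$ as in Theorem~\ref{thm:exist}(b), the coset $\GG_NF$ meets $\PP_N$ transversally. Hence $V\mapsto c(NVF)$ has an invertible derivative at every decomposition, and these solutions are simple.
\end{proof}

\section{Uniqueness and closed formulas}
\label{sec:principal}

When $N^T=\pm N$, the factor $S$ is a square root of $F^{[N]}F$. The principal square root, when it exists, is the only square root whose trace has the largest real part. This description makes sense for any $N$.

\begin{defn}(principal decomposition)
A Gram polar decomposition $(W,S)$ of $F$ is principal if it maximizes $\Re\tr S$ among all Gram polar decompositions of $F$.
\end{defn}

If $(W,S)$ is principal for $F$ and $U_1,U_2\in\GG_N$, then $(U_1WU_2,U_2^{-1}SU_2)$ is principal for $U_1FU_2$, as in the Euclidean case.

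In the two proofs below, $N$ has the form (\ref{eq:model}) and $\Omega$ is the set of $N$-transversal $F$ for which all solutions of (\ref{eq:system}) are simple. Among the $N$-transversal matrices, the complement of $\Omega$ is constructible, and it is closed by Proposition~\ref{pro:proper}. So $\Omega$ is Zariski open. It contains $I$, and the decompositions form a covering of $\Omega$ with $2^n\nu!$ sheets. Let $\GG_N^0$ be the identity component of $\GG_N$. The part of the covering that lies in the irreducible variety $\GG_N^0\times\PP_N$ is connected. By (\ref{eq:V}), $\GG_N=\pm\GG_N^0$, so for every decomposition $(W,S)$ this part contains $(W,S)$ or $(-W,-S)$.

\begin{thm}
\label{thm:unique}
Let $N$ define a complex bilinear form whose cosquare has distinct eigenvalues. Then every $F\in\CC^{n\times n}$ outside a set of measure zero has exactly one principal decomposition.
\end{thm}

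\begin{proof}
Suppose that two different local branches $S_1(F)$ and $S_2(F)$ over $\Omega$ have identically equal traces. Change the sign of both if necessary, and continue them along a path to $F=I$ that takes the first branch to $V=I$. The second arrives at a solution $V\ne I$ of (\ref{eq:start}), and the traces remain identically equal.

Let $F=D\oplus D\oplus(f)$ be near $I$, with $D$ diagonal. This matrix is $N$-selfadjoint and commutes with $V$, so $C_{NVF}=CV^2$ does not depend on $F$. On such matrices the two branches are therefore $F$ and $VF$. The identity $\tr(VF)=\tr F$ forces $t_i+t_i^{-1}=2$ for all $i$, and the sign $+$ in (\ref{eq:V}). Thus $V=I$, a contradiction.

So $\tr S_1-\tr S_2$ is a nonzero holomorphic function. It is locally homogeneous of degree one, hence not constant, and its real part vanishes only on a set of measure zero. Countably many pairs of local branches suffice to cover $\Omega$.
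\end{proof}

Formula (\ref{eq:SG}) obtains $S$ from one eigenvalue problem of order $n$. The next theorem shows that much larger problems are needed without the double adjoint condition. Its hypothesis on $N$ holds generically.

\begin{thm}
\label{thm:galois}
Let $n\ge6$, and let $N$ define a complex bilinear form whose cosquare has distinct eigenvalues, labeled as in (\ref{eq:model}). Assume that the $\nu(\nu-1)$ quotients $\lambda_i/\lambda_j$, $i\ne j$, are distinct. Let $F$ be a matrix of indeterminates, and let $\CC(F)$ be the field of rational functions of its entries. If the factors of a Gram polar decomposition of $F$ have entries in a field obtained from $\CC(F)$ by successively adjoining radicals and roots of polynomials of degree at most $k$, then $k\ge\nu!$.
\end{thm}

\begin{proof}
We first show that the alternating group $\Alt(\nu!)$ is a section (a quotient of a subgroup) of the monodromy group of the covering of $\Omega$.

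Restrict to matrices $F=A\oplus I_{n-\nu}$ in $\Omega$, with $A\in\CC^{\nu\times\nu}$. For $V$ as in (\ref{eq:V}) and $x_i=\lambda_it_i^2$, the cosquare of $NVF$ is $Y\oplus Y^{-T}\oplus(1)$, where $Y=\diag(x_1,\dots,x_\nu)A$. The solutions for which $Y$ has the eigenvalues $\lambda_1,\dots,\lambda_\nu$ are permuted among themselves by loops in this family, and so are their vectors $x$. At $A=I$ these vectors are $x_i=\lambda_{\pi(i)}$, and we identify them with the $\nu!$ permutations $\pi$.

Let $\alpha=\{i,i'\}$ and $\beta=\{j,j'\}$ be two-element subsets of $\{1,\dots,\nu\}$. Let $A(s)$ be the identity matrix with $s$ inserted in positions $(i,i')$ and $(i',i)$. The corresponding $F$ lies in $\Omega$ for all but finitely many $s$. Continue a vector with $\pi(\alpha)=\beta$ from $s=0$. Its coordinates outside $\alpha$ stay fixed, and $x_i,x_{i'}$ are the roots of
\begin{align}
x^2-(\lambda_j+\lambda_{j'})\,x+\frac{\lambda_j\lambda_{j'}}{1-s^2}=0 .
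\end{align}
The discriminant has simple zeros at $s=\pm(\lambda_j-\lambda_{j'})/(\lambda_j+\lambda_{j'})$. By the hypothesis on the quotients, these points are finite and are different for different $\beta$. They also differ from $0$ and $\pm1$. A loop that runs from $0$ to a small circle around one of them and returns along the same path acts as follows: it exchanges $\pi(i)$ and $\pi(i')$ if $\pi(\alpha)=\beta$, and fixes $\pi$ otherwise. Call this permutation $g_{\alpha\beta}$.

We claim that the group $G_\nu$ generated by all $g_{\alpha\beta}$ contains $\Alt(\nu!)$. For $\nu=3$ it is transitive and generated by transpositions, so it is $\Sym(6)$. Let $\nu\ge4$, fix $i$ and $j$, and put $\Pi_{il}=\{\pi:\pi(i)=l\}$. The subgroup $R$ generated by the $g_{\alpha\beta}$ with $i\notin\alpha$ preserves each $\Pi_{il}$. On $\Pi_{ij}$ it induces a copy of $G_{\nu-1}$, which by induction contains the nonabelian simple group $\Alt(\Pi_{ij})$.

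For $l\ne j$, let $R_l$ be the kernel of the action of $R$ on $\Pi_{il}$. It contains the $g_{\alpha\beta}$ with $i\notin\alpha$, $l\in\beta$ and $j\notin\beta$, and these act nontrivially on $\Pi_{ij}$. Since $R_l$ is normal in $R$, the group that it induces on $\Pi_{ij}$ contains $\Alt(\Pi_{ij})$. The iterated commutator subgroup of all the $R_l$, $l\ne j$, lies in each of them and still induces $\Alt(\Pi_{ij})$. So $G_\nu$ contains every $3$-cycle supported in $\Pi_{ij}$. As $i$ and $j$ vary, these $3$-cycles generate a transitive group, and a transitive group generated by $3$-cycles is alternating. This proves the claim.

The Galois closure of a tower as in the statement has a Galois group whose composition factors are cyclic or are sections of $\Sym(k)$. If the tower contains one decomposition, its Galois closure contains all of them, since they are conjugate up to sign. The Galois group of the field that they generate is the monodromy group~\cite{Harris}. Thus $\Alt(\nu!)$ is a section of the Galois group of the closure. Being simple and nonabelian, it is a section of a noncyclic composition factor, and hence of $\Sym(k)$. Comparing orders gives $k\ge\nu!$.
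\end{proof}

For $n\ge8$ we have $\nu!>n$. For such $n$, and $N$ as in the theorem, no finite combination of arithmetic operations, eigenvalue decompositions and primary square roots of $n\times n$ matrices produces a Gram polar decomposition on an open set of matrices.

\section{Decompositions near a doubly adjoint matrix}
\label{sec:near}

We return to all three kinds of forms, and ask whether the decomposition of Sui and Gondolo survives a perturbation that destroys condition (\ref{eq:double}).

\begin{thm}
\label{thm:near}
Let $N\in\KK^{n\times n}$ be nonsingular. Let $F_0=W_0S_0$ be a signed polar decomposition (\ref{eq:SG}) of a nonsingular doubly adjoint matrix, with sign matrix $\Sigma$, and put $N'=N\Sigma^{-1}$. Every $F$ in some neighborhood of $F_0$ in $\KK^{n\times n}$ has a decomposition
\begin{align}
\label{eq:near}
F=WS,\qquad W^\#NW=N',\qquad S\in\PP_{N'},
\end{align}
if and only if $C$ is diagonalizable over $\CC$. In that case there is exactly one such decomposition near $(W_0,S_0)$, and it depends real analytically on $F$.
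\end{thm}

\begin{proof}
IF: The matrix $S_0$ is $N$-selfadjoint and commutes with $\Sigma$, so it is $N'$-selfadjoint. The matrix $N'=W_0^\#NW_0$ has a diagonalizable cosquare. Replacing $N$ by $N'$ and $F$ by $W_0^{-1}F$, we may assume that $W_0=I$ and $N'=N$. Then $X=S_0^{1/2}$ is $N$-selfadjoint and $S_0=X^{[N]}X$. By the inverse function theorem, it suffices to verify (\ref{eq:trans}) with $T=X$.

The map $A\mapsto CA-AC$ is diagonalizable over $\CC$, so $\KK^{n\times n}$ is the direct sum of its kernel $\DA_N$ and its range. These subspaces are orthogonal with respect to $\langle\cdot,\cdot\rangle$, and so are $\LL_N$ and $\JJ_N$. The form is therefore nondegenerate on $\LL_N$, and $\DA_N\cap\LL_N^\perp=\JJ_N$. Let $Z\in\LL_N$ and suppose that $X^{-1}ZX\in\LL_N^\perp$. This matrix belongs to $\DA_N$, so it is $N$-selfadjoint:
\begin{align}
X^{-1}ZX=-XZX^{-1},\qquad\text{that is,}\qquad ZS_0+S_0Z=0 .
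\end{align}
Since $S_0$ and $-S_0$ have no common eigenvalue, $Z=0$.

ONLY IF: Suppose that $C$ is not diagonalizable. Let $U\ne I$ be the unipotent factor in its multiplicative Jordan decomposition, which is a polynomial in $C$ over $\KK$. From $C^{[N]}=C^{-1}$ and the uniqueness of that decomposition we get $U^{[N]}=U^{-1}$. So $E=U-U^{-1}$ is a nonzero nilpotent matrix, $E^{[N]}=-E$, and $E$ commutes with all of $\DA_N$. Using a Jordan basis of $E$, choose matrices $D_\tau$, $\tau>0$, such that $D_\tau ED_\tau^{-1}=\tau E$ and $D_\tau\to I$ as $\tau\to1$.

Assume that $F=F_0D_\tau$ has a decomposition (\ref{eq:near}). Then $WW_0^{-1}\in\GG_N$, so $W\in\DA_N$. The matrix $A=W^{[N]}F$ satisfies $AEA^{-1}=\tau E$, and taking adjoints gives $(A^{[N]})^{-1}EA^{[N]}=\tau E$. By (\ref{eq:cos}),
\begin{align}
C_{NA}\,E\,C_{NA}^{-1}=\tau^2E .
\end{align}
Hence $\tau^2$ is a quotient of two eigenvalues of $C_{NA}$. But $NA=W^\#NF=N'S$ is congruent to $N$, so $C_{NA}$ is similar to $C$. This is possible for only finitely many $\tau$, and $F_0$ is a limit of matrices with no decomposition (\ref{eq:near}).
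\end{proof}

\section{Comments and examples}
\label{sec:exmp}

For bilinear forms with $n=2$ we have $\tr C_B=2-(b_{12}-b_{21})^2/\det B$, so (\ref{eq:system}) is a single explicit equation.

\subsection{Complex bilinear forms}

The exceptional set in Theorem~\ref{thm:exist}(b) can contain nonsingular matrices.

\begin{exmp}
\label{ex:one}
Let $N=\begin{pmatrix}0&1\\4&0\end{pmatrix}$. Only the diagonal matrices are doubly adjoint. With $V=\diag(t,t^{-1})$, equation (\ref{eq:system}) reads
\begin{align}
\label{eq:ex}
\big(f_{22}t^{-1}-4f_{11}t\big)^2=9\det F .
\end{align}
It has four solutions, counted with multiplicity, when $f_{11}f_{22}\det F\ne0$. For $F=I$ they are $t=\pm1$ and $t=\pm\frac14$. It has none when $F$ is nonsingular and $f_{11}=f_{22}=0$.

More generally, let $N$ be as in (\ref{eq:model}) with $n\ge2$, and let $F=N^{-1}$. Then $NVF=V^{-T}$ is symmetric for every isometry $V$, and so is not congruent to $N$. The second Gram factor in Theorem~\ref{thm:rect} is therefore needed.
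\end{exmp}

In this example the principal decomposition of $I$ has $t=\frac14$. Thus for a form that is not orthosymmetric, the rule of Theorem~\ref{thm:unique} need not select the branch of Theorem~\ref{thm:near}.

One might try to replace selfadjoint matrices by the sums $Y+Y^{[N]}$ rather than by the products $X^{[N]}X$. Theorem~\ref{thm:exist} would then be false.

\begin{exmp}
Let $N=\begin{pmatrix}0&-1\\1&1\end{pmatrix}$. Then $C=\begin{pmatrix}-1&-2\\0&-1\end{pmatrix}$, and the isometries are $V=\pm\begin{pmatrix}1&t\\0&1\end{pmatrix}$. By (\ref{eq:perp}), every $Y+Y^{[N]}$ is upper triangular, and so is its product with an isometry.

On the other hand, a nonsingular $F$ is $N$-transversal if and only if $f_{21}\ne0$, and (\ref{eq:system}) reads
\begin{align}
\big(f_{11}+f_{22}+(t+1)f_{21}\big)^2=4\det F .
\end{align}
For $f_{21}\ne0$ there are two values of $t$. The matrix $NVF$ is then not skew-symmetric, so its cosquare is similar to $C$, and we obtain four decompositions. The matrices $\diag(\tau,1)$ with $\tau\ne1$ have none, in agreement with Theorem~\ref{thm:near}.
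\end{exmp}

For symmetric $N$ we have $d(N)=2^n$, the number of square roots of a nonsingular matrix with distinct eigenvalues. We have not determined $d(N)$ for general derogatory cosquares, and we do not know whether Theorem~\ref{thm:unique} holds for every complex bilinear form.

\subsection{Real bilinear and sesquilinear forms}

For these forms, the open set in Theorem~\ref{thm:exist}(a) need not be dense.

\begin{exmp}
Let the matrix $N$ of Example~\ref{ex:one} define a real bilinear form, and let $F=\begin{pmatrix}1&2\\-1&-1\end{pmatrix}$. When $f_{11}f_{22}<0$ and $t$ is real, the left side of (\ref{eq:ex}) is at least $16|f_{11}f_{22}|$. Here this bound is $16$, and the right side is $9$. So no real matrix near $F$ has a real Gram polar decomposition.
\end{exmp}

\begin{exmp}
Let $N=\diag(1,-1)$ define a sesquilinear form, and let $F=\begin{pmatrix}0&1\\2&0\end{pmatrix}$. Then $F^{[N]}F=\diag(-4,-1)$, and for all nearby $F$ this matrix still has two distinct negative eigenvalues. None of its square roots has a spectrum that is symmetric about the real axis, so none is $N$-selfadjoint, and there is no Gram polar decomposition. This is the obstruction that the sign matrix of~\cite{SG} removes, and it is the reason why Theorem~\ref{thm:near} is stated with $N\Sigma^{-1}$ in place of $N$.
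\end{exmp}

\begin{thebibliography}{99}

\bibitem{Balibanu} A. B\u{a}libanu, The Peterson variety and the wonderful compactification, Represent. Theory 21 (2017) 132--150.

\bibitem{Bolshakov} Y. Bolshakov, C.V.M. van der Mee, A.C.M. Ran, B. Reichstein, L. Rodman, Polar decompositions in finite dimensional indefinite scalar product spaces: general theory, Linear Algebra Appl. 261 (1997) 91--141.

\bibitem{CM} D.H. Collingwood, W.M. McGovern, Nilpotent Orbits in Semisimple Lie Algebras, Van Nostrand Reinhold, New York, 1993.

\bibitem{DD} F. De Ter\'an, F.M. Dopico, The solution of the equation $XA+AX^T=0$ and its application to the theory of orbits, Linear Algebra Appl. 434 (2011) 44--67.

\bibitem{Friedland} S. Friedland, Inverse eigenvalue problems, Linear Algebra Appl. 17 (1977) 15--51.

\bibitem{Gantmacher} F.R. Gantmacher, The Theory of Matrices, Vol. 2, Chelsea, New York, 1959.

\bibitem{Granario} D.Q. Granario, D.I. Merino, A.T. Paras, The $\phi_S$ polar decomposition, Linear Algebra Appl. 438 (2013) 609--620.

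\bibitem{Harris} J. Harris, Galois groups of enumerative problems, Duke Math. J. 46 (1979) 685--724.

\bibitem{HMMT} N.J. Higham, D.S. Mackey, N. Mackey, F. Tisseur, Functions preserving matrix groups and iterations for the matrix square root, SIAM J. Matrix Anal. Appl. 26 (2005) 849--877.

\bibitem{HMT} N.J. Higham, C. Mehl, F. Tisseur, The canonical generalized polar decomposition, SIAM J. Matrix Anal. Appl. 31 (2010) 2163--2180.

\bibitem{HS} R.A. Horn, V.V. Sergeichuk, Canonical forms for complex matrix congruence and $*$congruence, Linear Algebra Appl. 416 (2006) 1010--1032.

\bibitem{Kaplansky} I. Kaplansky, Algebraic polar decomposition, SIAM J. Matrix Anal. Appl. 11 (1990) 213--217.

\bibitem{MMT} D.S. Mackey, N. Mackey, F. Tisseur, Structured factorizations in scalar product spaces, SIAM J. Matrix Anal. Appl. 27 (2006) 821--850.

\bibitem{Richardson} R.W. Richardson, Orbits, invariants, and representations associated to involutions of reductive groups, Invent. Math. 66 (1982) 287--312.

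\bibitem{RW} J. Rosenthal, X. Wang, The multiplicative inverse eigenvalue problem over an algebraically closed field, SIAM J. Matrix Anal. Appl. 23 (2001) 517--523.

\bibitem{SG} X. Sui, P. Gondolo, A new polar decomposition in a scalar product space, arXiv:1610.09740 (2016).

\end{thebibliography}

\end{document}
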